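# Optimal smoothing in multi-index approximation of regression functions: exact centering and the critical number of indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We approximate a regression function by a regression on $p$ linear indices, without assuming that an index model holds. The orientation and the bandwidth jointly maximize a leave-one-out criterion of Kullback–Leibler type. The criterion uses a slightly regularized Nadaraya–Watson or local polynomial smoother with bias of order $h^q$. We assume bounded covariates, a regular index law satisfying a doubling-type condition, smooth conditional laws with moments of all orders, and a nondegenerate optimum. For the Nadaraya–Watson smoother the index must also have finite Fisher information. Its density need not be bounded away from zero.

For every $p$, the selected bandwidth is asymptotically optimal, and the estimated orientation is root-$n$ normal around the minimizer of the finite-sample risk. This minimizer differs from the target by $(\Delta_\psi+o(1))n^{-2q/(2q+p)}$, with $\Delta_\psi$ explicit. The usual centered normal limit therefore holds for $p<2q$. It is shifted by $\Delta_\psi$ for $p=2q$, and the root-$n$ rate is lost for $p>2q$ whenever $\Delta_\psi\neq0$. We show that $\Delta_\psi\ne0$ can occur in a correctly specified model with a polynomial link and Gaussian errors.

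## 1 Introduction

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be a sample from $(Y,X)\in\mathbb R\times\mathbb R^d$, and let $m(x)=E(Y|X=x)$. Index models reduce the dimension by postulating that $m(X)=E(Y|X\theta_0)$ for some $d\times p$ matrix $\theta_0$, with $p<d$. Without this postulate one can still look for the best approximation of that form. Put $r_\theta(t)=E(Y|X\theta=t)$, let $\psi$ be a linear exponential log-likelihood, and define

$$\theta_\psi=\arg\max_\theta S(\theta),\qquad S(\theta)=E\,\psi\big(Y,r_\theta(X\theta)\big).\tag{1}$$

For $p=1$ and quadratic $\psi$, this is the first projection pursuit direction of Hall (1989).

Estimating $\theta_\psi$ requires a bandwidth. In the single-index model, Härdle, Hall and Ichimura (1993) chose it together with the orientation by cross-validation. Delecroix, Hristache and Patilea, in the paper we call DHP, carried this rule over to problem (1); see also Delecroix, Hristache and Patilea (2006). The main theorem of DHP, their Theorem 2, concerns $p=1$ and the Nadaraya–Watson smoother. It states that $\widehat h$ is equivalent to the optimal bandwidth, of order $n^{-1/5}$, and that $\sqrt n(\widehat\theta-\theta_\psi)$ has a centered normal limit. DHP suggest, without proof, that the same arguments extend to several indices and to local linear smoothers.

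Related results are mostly for correctly specified models. Hristache, Juditsky, Polzehl and Spokoiny (2001) and Xia (2007) reach the root-$n$ rate for $p\le3$ with other estimators and deterministic bandwidths. Xia's upper bound contains the squared bias and the variance of the smoother, and he points to higher-order polynomials for larger $p$. The closest work is Huang and Chiang (2017), who select the basis, its dimension and the bandwidth by one criterion in a sufficient dimension reduction model, using kernels of suitable order. Conn and Li (2017) bound the prediction risk of a cross-validated bandwidth matrix.

For one index, Ichimura and Lee (2010) give the limit law of semiparametric least squares under misspecification. Härdle, Xia and Linton (2009) derive higher-order expansions, and Xu, Jia, Chen and Chen (2026) study the effect of non-vanishing bandwidths under Gaussian designs.

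We determine the behavior of the joint rule for every $p$. Let the smoother have bias of order $h^q$. Under the assumptions of Section 2 and a nondegeneracy condition, we prove that

$$\sqrt n(\widehat\theta-\theta_n^*)\xrightarrow{\mathcal D}\mathcal N(0,W_\psi^{-1}M_\psi W_\psi^{-1}),\qquad \theta_n^*=\theta_\psi+(\Delta_\psi+o(1))\,n^{-2q/(2q+p)},$$

where $\theta^*_n$ minimizes the finite-sample risk. The drift $\Delta_\psi$ arises because cross-validation favors orientations along which the regression is easier to estimate. For Nadaraya–Watson and local linear smoothing, the conclusion of DHP thus extends to two and three indices and can fail from four on. For any given $p$, a polynomial of high enough degree restores it if $r_\theta$ is smooth enough. We know of no earlier result that identifies this drift, shows that the critical number $2q$ is sharp, or gives a limit law beyond it.

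We also dispense with the lower bound that DHP place on the density of the trimmed index. That bound excludes every design with a bounded density (Section 2.1). It also creates a boundary effect that changes the order of $\widehat h$ (Proposition 2). In return we assume more moments and smoothness than DHP, and we add a unit ridge and a clipping to the smoother. Our hypotheses are therefore not weaker than theirs in every respect, and we do not use their theorem.

The assumptions and the estimator are in Section 2, and the results in Section 3. The appendix collects the inequalities we need and then gives the proofs.

## 2 Definitions and assumptions

### 2.1 Model assumptions

The criterion is $\psi(y,r)=B(r)+C(r)y$, where $B$ and $C$ are $C^\infty$ on an open interval $\mathcal I$, $B'(r)+C'(r)r\equiv0$ and $C'>0$.

DHP discard the observations with $X$ outside a compact set $A$, both in the smoother and in the criterion. This amounts to sampling from the law conditioned on $X\in A$. We work with that law, so that **$X$ is bounded** and $n$ counts the retained observations.

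The first $p$ rows of $\theta$ form the identity matrix, and we identify $\theta$ with its other entries. These range over a compact convex set $\Theta$ with nonempty interior. Assumptions 1 to 3 are required for $\theta$ in a bounded open set $\Theta'\supset\Theta$. Let $\nu_\theta$ be the law of $X\theta$ and $\mathcal T_\theta$ its support.

**Assumption 1** The law $\nu_\theta$ has a Lebesgue density $f_\theta$, which vanishes off $\mathcal T_\theta$ and satisfies the following.

1. Let $k$ be the degree of the smoother. There is $c>0$ such that, for all $\theta$, $t\in\mathcal T_\theta$, $0<h\le1$ and polynomials $Q$ of degree at most $k$,
$$\int_{|u|\le1/2}Q(u)^2f_\theta(t+hu)\,du\ \ge\ c\,\sup_{|u|\le1}Q(u)^2\int_{|u|\le1}f_\theta(t+hu)\,du .$$
2. Call $(\theta,t)$ *inner* if, on a neighborhood of it, $f$ is positive and $f,\nabla_tf$ are jointly continuous. Call it *outer* if $f$ vanishes on a neighborhood of it. For each $\theta$, almost every $t$ is inner or outer.
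3. (Only if $k=0$.) Each $\sqrt{f_\theta}$ belongs to the Sobolev space $H^1(\mathbb R^p)$, and the functions $J_\theta=4|\nabla\sqrt{f_\theta}|^2$ are uniformly integrable.

**Assumption 2**

1. The functions $r_\theta(t)$ and $E(X|X\theta=t)$ extend to $\Theta'\times\mathbb R^p$ with bounded continuous derivatives in $(\theta,t)$ up to orders $q+1$ and $2$, respectively.
2. Given $X\theta=t$, the variable $Y$ has a density $\pi(y|\theta,t)$ with respect to a fixed $\sigma$-finite measure $dy$. It extends to a $C^1$ function of $(\theta,t)$ with $|\pi|+|\nabla_{\theta,t}\pi|\le\bar\pi(y)$, where $\int|y|^L\bar\pi(y)\,dy<\infty$ for all $L\ge0$.

**Assumption 3** All values $r_\theta(t)$, $t\in\mathcal T_\theta$, lie in a compact interval $\mathcal J\subset\mathcal I$.

**Assumption 4** The function $S$ has a unique maximizer $\theta_\psi$ on $\Theta$. It is an interior point, and $W_\psi=-\nabla^2S(\theta_\psi)$ is positive definite.

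For constant $Q$, Assumption 1.1 says that $\nu_\theta$ is a doubling measure. It replaces the requirement of DHP that $f_\theta$ be bounded below on a support made of finitely many intervals.

That requirement cannot hold when $X$ has a bounded density. Indeed, for $p=1$ the convex function $\theta\mapsto\max_{x\in A}x\theta$ is differentiable almost everywhere, and at such a $\theta$ the maximizer is unique. The part of $A$ where $x\theta$ is within $\epsilon$ of its maximum then shrinks to a point, so it has probability $o(\epsilon)$.

The next lemma shows that our assumptions cover smooth designs trimmed to a ball, whether or not an index model holds.

**Lemma 1** *Let $X$ take values in the closed unit ball, with a positive $C^\infty$ density $f_X$ there. Let $Y$ given $X=x$ have a density that is $C^\infty$ in $x$. Suppose that this density and each of its derivatives are bounded by a function of $y$ having moments of all orders. Then Assumptions 1.1, 1.2 and 2 hold for all $p<d$, $k$ and $q$. Assumption 1.3 holds if $d\ge p+3$.*

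**Proof:** Put $w(t)=1-t(\theta^T\theta)^{-1}t^T$, so that $\mathcal T_\theta=\{w\ge0\}$. Let the rows of $O_\theta$ be an orthonormal basis of $\{x:x\theta=0\}$ depending smoothly on $\theta$. For smooth $\phi$ define

$$\mathcal M\phi(\theta,t)=\int_{|z|\le1}\phi\big(t(\theta^T\theta)^{-1}\theta^T+\sqrt w\,zO_\theta\big)\,dz .$$

The integral is even in $\sqrt w$. It is therefore smooth on $\{w\ge0\}$ (Whitney (1943)), and each of its derivatives is controlled by finitely many derivatives of $\phi$. On that set,

$$f_\theta=\det(\theta^T\theta)^{-1/2}w^{(d-p)/2}\mathcal Mf_X,\qquad E(\phi(X)|X\theta=t)=\mathcal M(\phi f_X)/\mathcal Mf_X .$$

Extending by higher-order reflection across the smooth hypersurface $w=0$ gives Assumption 2. Assumption 1.2 is clear. Assumption 1.3 follows from $J_\theta\le c\,w^{(d-p)/2-2}$ on $\{w>0\}$.

For Assumption 1.1, take $c$ small and consider the points $t'=(1-ch)t+cht''$ with $t''\in\frac12\mathcal T_\theta$. They lie within $h/2$ of $t$ and cover a ball of radius proportional to $h$. By concavity, $w(t')\ge(1-ch)w(t)+3ch/4$. Since $w$ is Lipschitz on bounded sets, $f_\theta(t')$ is at least a constant times $\sup_{|u|\le1}f_\theta(t+hu)$. Equivalence of norms on polynomials of degree at most $k$ concludes the proof. ■

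### 2.2 The estimator of $\theta_\psi$

**Condition K**

1. The kernel $K$ is a radial $C^\infty$ probability density on $\mathbb R^p$, positive for $|u|<1$ and zero elsewhere.
2. Either $k=0$ and $q=2$, or $k$ is odd and $q=k+1$.
3. The range $\mathcal H_n=[\underline h_n,\overline h_n]$ satisfies $\overline h_n\to0$, $n\underline h_n^p\to\infty$, $n^{1/(2q+p)}\underline h_n\to0$ and $n^{1/(2q+p)}\overline h_n\to\infty$.

Let $U(u)$ be the column of monomials $u^\alpha$, $|\alpha|\le k$, and let $e=U(0)$. With $u_j=(X_j\theta-t)/h$, set

$$\widehat r_{\theta,h}(t)=e^T\Big(I+\sum_jK(u_j)U(u_j)U(u_j)^T\Big)^{-1}\sum_jK(u_j)U(u_j)Y_j .$$

We write $\widehat r^{\,i}_{\theta,h}$ when observation $i$ is left out. For $k=0$ this is the Nadaraya–Watson estimator with $1$ added to its unnormalized denominator. As in Fan (1993), the ridge keeps the smoother defined in empty windows.

To keep fitted values in the domain of $\psi$, fix a $C^\infty$ map $\tau:\mathbb R\to\mathcal I$ that is the identity near $\mathcal J$ and has a compactly supported derivative. Put $\bar\psi(y,r)=\psi(y,\tau(r))$. The estimator is any measurable choice of

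$$(\widehat\theta,\widehat h)\in\underset{\Theta\times\mathcal H_n}{\arg\max}\ \widehat S(\theta,h),\qquad\widehat S(\theta,h)=\frac1n\sum_{i=1}^n\bar\psi\big(Y_i,\widehat r^{\,i}_{\theta,h}(X_i\theta)\big).$$

Let $(\theta_n^*,h_n^*)$ be any maximizer of $\overline S=E\widehat S$ over the same set. It minimizes the expected Kullback–Leibler contrast, at a new observation, of the fit based on $n-1$ observations.

## 3 Convergence results

### 3.1 The parametric part

Let $\Gamma=\int KUU^T$, $K^*=e^T\Gamma^{-1}UK$, $K_1=\int u_1^2K$, $K_2=\int (K^*)^2$ and $v_\theta(t)=var(Y|X\theta=t)$. At inner points define the usual bias coefficient (see Ruppert and Wand (1994) for local polynomials):

$$\mathcal B_\theta=\frac{K_1}2\Big(\operatorname{tr}\nabla_t^2r_\theta+\frac{2\nabla_tr_\theta\cdot\nabla_tf_\theta}{f_\theta}\Big)\quad(k=0),\qquad \mathcal B_\theta=\sum_{|\alpha|=q}\frac{\partial_t^\alpha r_\theta}{\alpha!}\int u^\alpha K^*\quad(k\text{ odd}).$$

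Set

$$A_1(\theta)=\frac12\int_{\mathcal T_\theta} C'(r_\theta)\mathcal B_\theta^2f_\theta\,dt,\qquad A_2(\theta)=\frac{K_2}2\int_{\mathcal T_\theta}C'(r_\theta)v_\theta\,dt .$$

Lemma 5 below shows that both functions are finite and $C^1$. Evaluating them at $\theta_\psi$, put

$$c_\psi=\Big(\frac{pA_2}{2qA_1}\Big)^{1/(2q+p)},\qquad h_n=c_\psi n^{-1/(2q+p)},$$

$$\Delta_\psi=-W_\psi^{-1}\big(c_\psi^{2q}\nabla A_1+c_\psi^{-p}\nabla A_2\big)=-\frac{c_\psi^{2q}A_1}p\,W_\psi^{-1}\nabla\log\big(A_1^pA_2^{2q}\big).$$

Finally, let $\widetilde S(\theta)=n^{-1}\sum_i\psi(Y_i,r_\theta(X_i\theta))$ and $V_n=\nabla\widetilde S(\theta_\psi)$. The vector $V_n$ is a mean of i.i.d. centered vectors. We denote their covariance by $M_\psi$ and write $\Omega_\psi=W_\psi^{-1}M_\psi W_\psi^{-1}$.

**Theorem 1** *Let $1\le p<d$. Suppose that Assumptions 1 to 4 and Condition K hold, and that $A_1(\theta_\psi)$ and $A_2(\theta_\psi)$ are positive.*

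*a) The finite-sample optimum satisfies $h_n^*/h_n\to1$ and*
$$n^{2q/(2q+p)}(\theta_n^*-\theta_\psi)\to\Delta_\psi .$$

*b) For every $\epsilon>0$,*
$$\widehat\theta-\theta_n^*=W_\psi^{-1}V_n+o_P(n^{-1/2}),\qquad \widehat h/h_n^*-1=O_P\big(n^{\epsilon-p/(4q+2p)}\big).$$
*In particular, $\widehat h/h_n\to1$ in probability and $\sqrt n(\widehat\theta-\theta_n^*)\xrightarrow{\mathcal D}\mathcal N(0,\Omega_\psi)$.*

*c) Consequently,*
$$\begin{aligned}\sqrt n(\widehat\theta-\theta_\psi)&\xrightarrow{\mathcal D}\mathcal N(0,\Omega_\psi)&&\text{if }p<2q,\\ \sqrt n(\widehat\theta-\theta_\psi)&\xrightarrow{\mathcal D}\mathcal N(\Delta_\psi,\Omega_\psi)&&\text{if }p=2q,\\ n^{2q/(2q+p)}(\widehat\theta-\theta_\psi)&\xrightarrow{P}\Delta_\psi&&\text{if }p>2q.\end{aligned}$$

**Sketch of the proof:** The full proof is in Appendix 2. In the spirit of Härdle, Hall and Ichimura (1993) and DHP, we write

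$$\widehat S(\theta,h)=\widetilde S(\theta)-R(\theta,h)+Z(\theta,h),\qquad R=S-\overline S .\tag{2}$$

Here $R$ is the $\psi$-MISE of the smoother and $Z$ is centered. Put $N=nh^p$ and $\rho=h^{2q}+1/N$.

*Step 1.* We expand $R$ and $\nabla_\theta R$ up to $o(\rho)$. A direct differentiation would lose a factor $1/h$. We avoid this by moving the evaluation point with the conditional mean velocity of the index. The resulting bounds hold even where the windows are nearly empty.

*Step 2.* By measuring the effect of deleting one observation, we show that $Z=O_P(n^\epsilon\sqrt{\rho/n})$ uniformly.

*Step 3.* These bounds localize both maximizers. Interpolation turns them into bounds on derivatives, and we then compare the two sets of first-order conditions. ■

For $p=1$ and $q=2$, the bandwidth rate in b) is, up to $n^\epsilon$, the rate $n^{-1/10}$ found by Härdle, Hall and Marron (1988) when no orientation is estimated. For any $p$, an odd degree $k>p/2-1$ leads to the first case of c).

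When $p=2q$, the half-sample correction of Quenouille (1949) removes the shift at no cost in asymptotic variance. Let $\bar\theta$ be the average of the estimators computed on the two halves of the sample. By a) and b), $\bar\theta-\theta_\psi=W_\psi^{-1}V_n+\sqrt{2/n}\,\Delta_\psi+o_P(n^{-1/2})$. Hence

$$\sqrt n\Big(\frac{\sqrt2\,\widehat\theta-\bar\theta}{\sqrt2-1}-\theta_\psi\Big)\xrightarrow{\mathcal D}\mathcal N(0,\Omega_\psi).$$

The threshold $2q$ cannot be raised by assuming more smoothness or a correct model.

**Proposition 1** *Let $p\ge1$ and $d\ge p+3$, and assume Condition K. Let $X=(X^{(1)},\dots,X^{(d)})$ be uniform on the unit ball, let $X'$ be its first $p$ coordinates, and let*

$$Y=|X'|^q+\big(1+X^{(1)}X^{(p+1)}\big)^{1/2}\varepsilon,$$

*with $\varepsilon$ standard normal and independent of $X$. Take $\psi(y,r)=yr-r^2/2$ and let $\Theta$ be a ball centered at $0$. Then Theorem 1 applies and $\Delta_\psi\ne0$.*

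For $k=0$, Assumption 1.3 rules out a density that jumps at the edge of its support. The lower bound of DHP forces such a jump, and their expansion (24) omits the resulting boundary bias (on which see Rice (1984)). In that situation the limit law of the orientation survives, but the order of the bandwidth changes.

**Proposition 2** *Let $p=1$ and $k=0$. Suppose that Assumptions 2 to 4 and Condition K hold, with $A_2(\theta_\psi)>0$ and $n^{-1/4}\in\mathcal H_n$. Suppose that each $\mathcal T_\theta$ is an interval on which $X\theta$ has a density that is bounded, bounded away from zero and Lipschitz, uniformly in $\theta$. If $r'_{\theta_\psi}\neq0$ at an endpoint of $\mathcal T_{\theta_\psi}$, then $\log(n^{1/4}\widehat h)=O_P(1)$ and $\sqrt n(\widehat\theta-\theta_\psi)\xrightarrow{\mathcal D}\mathcal N(0,\Omega_\psi)$.*

### 3.2 The nonparametric part

The drift is too small to affect the limit law of the fitted regression, whatever the number of indices.

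**Corollary 1** *Under the conditions of Theorem 1, fix $x$, put $t=x\theta_\psi$, and suppose that $(\theta_\psi,t)$ is inner. Then*

$$\sqrt{n\widehat h^p}\Big(\widehat r_{\widehat\theta,\widehat h}(x\widehat\theta)-r_{\theta_\psi}(t)-\widehat h^q\mathcal B_{\theta_\psi}(t)\Big)\xrightarrow{\mathcal D}\mathcal N\big(0,K_2v_{\theta_\psi}(t)/f_{\theta_\psi}(t)\big).$$

## 4 Appendix

### 4.1 Appendix 1: moment and interpolation inequalities

The symbol $\lesssim$ means an inequality up to a constant that does not depend on $n,\theta,h,t$. We write $\xi=O_*(\gamma)$ if $\|\xi\|_L\le c_L\gamma$ for every finite $L$, with the same uniformity. By Hölder's inequality, such bounds can be multiplied.

**Proposition 3** *Let $L\ge2$ and let $\xi_1,\dots,\xi_n$ be independent.*

1. *(Rosenthal (1970)) If the $\xi_j$ are centered, then $\|\sum\xi_j\|_L\le c_L\{(\sum E|\xi_j|^2)^{1/2}+(\sum E|\xi_j|^L)^{1/L}\}$.*
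2. *(Boucheron, Bousquet, Lugosi and Massart (2005), Theorem 2, combined with Jensen's inequality) Let $\Xi$ be a function of $\xi_1,\dots,\xi_n$, and let $\Xi^{(j)}$ be obtained by replacing $\xi_j$ with an independent copy. Then $\|\Xi-E\Xi\|_L\le c_L\|(\sum_j(\Xi-\Xi^{(j)})^2)^{1/2}\|_L$.*
3. *(Morrey's inequality and Fubini's theorem) If a sequence of $C^1$ random fields on a fixed convex body is $O_*(1)$ together with its gradient, then its Hölder norm of order $1/2$ is $O_P(1)$.*

The next bound is a variant of the Landau–Kolmogorov inequality.

**Proposition 4** *Let $l\ge2$ and $F=F_0+F_1$ on $[0,l\eta]$, with $F\in C^l$ and $F_0\in C^1$. Then*

$$|F_1'(0)|\le c_l\big\{\eta^{-1}\sup|F_1|+\eta^{l-1}\sup|F^{(l)}|+\sup|F_0'-F_0'(0)|\big\}.$$

**Proof:** Let $\Lambda F=\eta^{-1}\sum_{i<l}w_iF(i\eta)$ be the derivative at $0$ of the polynomial interpolating $F$ at $0,\eta,\dots,(l-1)\eta$. The weights $w_i$ depend only on $l$. We have

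$$F_1'(0)=\Lambda F_1+(F'(0)-\Lambda F)+(\Lambda F_0-F_0'(0)).$$

Since $\Lambda$ is exact on polynomials of degree less than $l$, Taylor's formula bounds the last two terms. ■

### 4.2 Appendix 2: proofs

#### Local notation and preliminary bounds

Fix $\theta\in\Theta$, $h\le1/8$ and $t\in\mathcal T_\theta$. We often drop $\theta$, and write $r=r_\theta(t)$ and $T_j=X_j\theta$. Let $\beta=(h^{|\alpha|}\partial_t^\alpha r_\theta(t)/\alpha!)_{|\alpha|\le k}$ and

$$D_j=K(u_j)U(u_j)U(u_j)^T,\qquad a_j=K(u_j)U(u_j)\big(Y_j-U(u_j)^T\beta\big).$$

Let $a$ and $D$ be the sums of these terms over $n$, $n-1$ or $n-2$ observations, and let $H=(I+D)^{-1}$. The error of the corresponding smoother is

$$z=\widehat r(t)-r=e^TH(a-\beta).\tag{3}$$

The deterministic counterparts are

$$\bar a=nEa_1,\quad\bar D=nED_1,\quad\bar V=nEa_1a_1^T,\quad\bar H=(I+\bar D)^{-1},\quad\omega=\bar He,\quad\Sigma=\bar a\bar a^T+\bar V .$$

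Let $\mathbb B(t,h)$ be the closed ball, $s=n\nu(\mathbb B(t,h))$ and $\sigma=1+s$. For odd $k$, put $b=h^q$ and $J_\theta=0$. For $k=0$, put

$$b=\min\{h,h^2(1+\jmath)\},\qquad\jmath=\frac1{\nu(\mathbb B(t,h))}\int_{\mathbb B(t,h)}|\nabla f| .$$

The local error scale is $\delta=\delta_h(t)=b+\sigma^{-1/2}$. We shall often use $\delta\le2$ and $1/\sigma\le\delta^2$.

**Lemma 2** *If $t,t'\in\mathcal T_\theta$ and $|t-t'|\le h$, then $\sigma(t')\asymp\sigma(t)$ and $\delta_h(t')\lesssim\delta_{2h}(t)$. If $F$ is a Borel set and $F^h$ is its closed $h$-neighborhood, then*

$$\int_F\delta^2d\nu\lesssim\rho\Big\{\nu(F)+\mathrm{Leb}(F^h)+\int_{F^h}J_\theta\Big\}.\tag{4}$$

*In particular, $\int\delta^2d\nu\lesssim\rho$.*

**Proof:** The first claim follows from doubling and the inclusions $\mathbb B(t',h)\subset\mathbb B(t,2h)\subset\mathbb B(t',4h)$.

For (4) we use the covering argument of Györfi, Kohler, Krzyżak and Walk (2002, Chapter 5). Partition $\mathbb R^p$ into cubes of diameter $h$. On each cube, the $\nu$-integral of $1/\nu(\mathbb B(t,h))$ is at most $1$. Counting the cubes that meet $F$ gives $\int_F\sigma^{-1}d\nu\lesssim\mathrm{Leb}(F^h)/N$.

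By Cauchy–Schwarz, $\jmath^2\le\int_{\mathbb B(t,h)}J_\theta/\nu(\mathbb B(t,h))$. A ball of radius $h$ meets a bounded number of cubes, so Fubini's theorem gives $\int_F\jmath^2d\nu\lesssim\int_{F^h}J_\theta$. ■

Let $\partial$ be the derivative with respect to one free entry of $\theta$. Define

$$\mu_\theta(t)=E\big(\partial(X\theta)\,|\,X\theta=t\big),\qquad\mathcal L=\partial+\mu_\theta(t)\cdot\nabla_t,\qquad\mathcal L'=\mathcal L+\mu_\theta(t')\cdot\nabla_{t'} .$$

Write an integral against $\nu_\theta$ as an expectation over $X$, differentiate, and condition on $X\theta$. For $C^1$ integrands this gives

$$\partial\int g(\theta,t)\,\nu_\theta(dt)=\int\mathcal Lg\,d\nu_\theta,\qquad\mathcal L\int g(\theta,t,t')\,\nu_\theta(dt')=\int\mathcal L'g\ \nu_\theta(dt').\tag{5}$$

For $u=(t'-t)/h$ we have

$$\mathcal L'u=\frac{\mu_\theta(t')-\mu_\theta(t)}h=\int_0^1(u\cdot\nabla)\mu_\theta(t+xhu)\,dx,\tag{6}$$

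which is bounded for $|u|\le1$.

Call a pair $(a',D')$ *admissible* if $D'$ is positive semidefinite with norm at most $\sup K|U|^2$. Write $\langle a'\rangle=1+|a'|$.

**Lemma 3**

1. *Let $\phi$ be a fixed $C^1$ function with $\phi(0,0)=0$ and $|\nabla\phi|\le\langle a'\rangle^3$ on admissible pairs. Then $n|E\phi(a_1,D_1)|+n|\mathcal LE\phi(a_1,D_1)|\lesssim s$. In particular, $\bar D,\bar V,\mathcal L\bar D,\mathcal L\bar V$ are $O(s)$.*
2. *$|\bar a|+|\mathcal L\bar a|\lesssim sb$.*
3. *As $h\to0$, the quantities $\bar D,\bar V,\mathcal L\bar D,\mathcal L\bar V$ divided by $N$, and $\bar a,\mathcal L\bar a$ divided by $Nh^q$, converge to continuous limits, uniformly on compact sets of inner points. In particular,*
$$\bar D/N\to f\,\Gamma,\qquad\bar V/N\to fv\int K^2UU^T,\qquad e^T\Gamma^{-1}\bar a/(Nh^q)\to f\mathcal B .$$

**Proof:** Write $E\phi(a_1,D_1)=\iint\phi\ \pi(y|\theta,t')\,dy\,\nu_\theta(dt')$. The factor $\phi$ depends only on $(u,\beta,y)$ and vanishes for $|u|\ge1$. Apply (5). The quantities $\mathcal L'u$ and $\mathcal L\beta$ are bounded, and $|\mathcal L'\pi|\lesssim\bar\pi$. This proves part 1.

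The same computation shows that $\bar D,\bar V,\mathcal L\bar D,\mathcal L\bar V$ all have the form

$$N\int_{|u|\le1}\chi(\theta,t,u,h)f_\theta(t+hu)\,du,\tag{7}$$

with $\chi$ bounded and continuous up to $h=0$. Their convergence follows.

By Taylor's formula, $r_\theta(t')-U(u)^T\beta=h^{k+1}\sum_{|\alpha|=k+1}u^\alpha\varrho_\alpha(\theta,t,t')$, where $\varrho_\alpha$ has bounded continuous derivatives up to order $q-k$. Thus $h^{-k-1}\bar a$ and $h^{-k-1}\mathcal L\bar a$ also have the form (7). This settles odd $k$, and gives the bound $sh$ for $k=0$.

When $k=0$, these two functions $\chi$ have a bounded continuous derivative in $h$. At $h=0$ they are odd in $u$, by (6) and the symmetry of $K$. Hence $\chi=\chi_0+h\chi_1$, with $\chi_0$ odd and $\chi_1$ bounded and continuous. Since $\int\chi_0\,du=0$, the $L^1$ Poincaré inequality on the unit ball gives

$$N\Big|\int\chi_0f(t+hu)\,du\Big|\lesssim Nh\int_{|u|\le1}|\nabla f|(t+hu)\,du=sh\jmath .$$

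This proves part 2. At inner points, $h^{-1}\int\chi_0f(t+hu)\,du\to\int\chi_0\,u\cdot\nabla f(t)\,du$, which gives the remaining convergence. The three displayed limits are read off from these expansions. ■

**Lemma 4** *We have $|\bar H|\lesssim1/\sigma$, $|\Sigma|\lesssim\sigma^2\delta^2$, $a=O_*(\sigma\delta)$, $Ea=\bar a+O(1)$ and $Eaa^T=\Sigma+O(\sigma^2\delta^3)$.*

*For a deterministic admissible pair, put $H'=(I+D+D')^{-1}$ and $z'=e^TH'(a+a'-\beta)$. Then*

$$H'=O_*(1/\sigma),\qquad H'=\bar H+O_*(\delta/\sigma),\qquad H'-H=O_*(\sigma^{-2}),\tag{8}$$

$$H'(a+a'-\beta)=\bar Ha+O_*(\langle a'\rangle\delta^2),\tag{9}$$

$$z'-z=\omega^Ta'+O_*(\langle a'\rangle\delta/\sigma).\tag{10}$$

*In particular, $z=\omega^Ta+O_*(\delta^2)=O_*(\delta)$.*

**Proof:** All moments of $|a_1|$ and $|D_1|$ are $O(s/n)$. Rosenthal's inequality therefore gives $a-\bar a=O_*(\sqrt\sigma)$ and $D-\bar D=O_*(\sqrt\sigma)$. The claims on $a$ and $\Sigma$ follow from Lemma 3 and $1/n\lesssim1/\sigma$.

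By Assumption 1.1, $\bar D\succeq csI$. If $|D-\bar D|\le cs/2$, then $|H'|\lesssim1/\sigma$. For $s\ge1$ the opposite event has probability $O(\sigma^{-L})$ for every $L$, and $|H'|\le1$ always. This proves the first bound in (8). The other two follow from

$$H'-\bar H=-H'(D+D'-\bar D)\bar H,\qquad H'-H=-H'D'H .$$

The bounds (8) imply (9). They also imply (10), because $z'-z=e^TH'\{a'-D'H(a-\beta)\}$. ■

#### Proof of Theorem 1

**STEP 1: the risk and its derivatives**

**Lemma 5** *The functions $A_1$ and $A_2$ are $C^1$ on $\Theta$. Uniformly on $\Theta\times\mathcal H_n$,*

$$R=A_1h^{2q}+\frac{A_2}N+o(\rho),\qquad\nabla_\theta R=\nabla A_1\,h^{2q}+\frac{\nabla A_2}N+o(\rho),\qquad|(h\partial_h)^3R|\lesssim\rho .$$

**Proof:** Let $\lambda(r,z)=\bar\psi(r,r)-\bar\psi(r,r+z)$. Recall that $\partial_2\psi(y,r)=C'(r)(y-r)$. Uniformly in $r\in\mathcal J$ and $z\in\mathbb R$, the derivatives of $\lambda$ are bounded, and

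$$\begin{aligned}\lambda&=\tfrac12C'(r)z^2+O(|z|^3),&\lambda_r&=\tfrac12C''(r)z^2+O(|z|^3),\\ \lambda_z&=C'(r)z+O(z^2),&\lambda_{zz}&=C'(r)+O(|z|).\end{aligned}$$

Put $G(\theta,t)=E\lambda(r,z)$, with $z$ based on $n-1$ observations. The function $\bar\psi$ is affine in $y$, and observation $i$ is left out of its own fit. Hence $R=\int G\,d\nu$, and (5) gives $\partial R=\int\mathcal LG\,d\nu$. Differentiation under expectations is legitimate here and below, since $|H|\le1$, $X$ is bounded and $Y$ has all moments. By Lemma 4,

$$G=\tfrac12C'(r)\,\omega^T\Sigma\omega+O(\delta^3).\tag{11}$$

*1A: the expansion of $\mathcal LG$.* We claim that

$$\mathcal LG=\tfrac12C''(r)(\mathcal Lr)\,\omega^T\Sigma\omega+C'(r)\,\omega^T\big\{(\mathcal L\bar a)\bar a^T+\tfrac12\mathcal L\bar V-(\mathcal L\bar D)\bar H\Sigma\big\}\omega+O(\delta^3).\tag{12}$$

Define $g(a',D')=E\lambda(r,z')-E\lambda(r,z)$, using sums over $n-2$ observations. We regard $g$ as a fixed function, frozen at the current $(\theta,t)$. The chain rule and the symmetry of the observations give

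$$\mathcal LG=E(\lambda_r)\,\mathcal Lr-E(\lambda_ze^TH)\,\mathcal L\beta+(n-1)\,\mathcal LEg(a_1,D_1),\tag{13}$$

where the first two expectations use $n-1$ observations. The first term of (13) is the first term of (12), up to $O(\delta^3)$. The second is $O(\delta/\sigma)=O(\delta^3)$.

For the third term we expand the gradient of $g$. We have $\nabla_{a'}g=E[\lambda_z(r,z')H'e]$. By Lemma 4, its value at $(0,0)$ is $C'(r)\omega\omega^T\bar a+\kappa$, with $|\kappa|\lesssim\delta^2/\sigma$. Its increment from $(0,0)$ is

$$E[\{\lambda_z(r,z')-\lambda_z(r,z)\}H'e]+E[\lambda_z(r,z)(H'-H)e]=C'(r)\omega\omega^Ta'+O(\langle a'\rangle^2\delta/\sigma^2),$$

by (8) and (10). By (8) and (9), the derivative of $g$ with respect to $D'$ in a unit direction $P$ is

$$-E[\lambda_z(r,z')\,e^TH'PH'(a+a'-\beta)]=-C'(r)\,\omega^TP\bar H\Sigma\omega+O(\langle a'\rangle^3\delta^3/\sigma).$$

Therefore

$$g=C'(r)\big\{(\omega^T\bar a)(\omega^Ta')+\tfrac12(\omega^Ta')^2-\omega^TD'\bar H\Sigma\omega\big\}+\kappa^Ta'+g_*,$$

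where $g_*(0,0)=0$ and $|\nabla g_*|\lesssim\langle a'\rangle^3\delta^3/\sigma$.

Insert this in (13). By Lemma 3, the term $\kappa^Ta'$ contributes $O(sb\,\delta^2/\sigma)$ and $g_*$ contributes $O(s\delta^3/\sigma)$. Replacing $n-1$ by $n$ in the other terms costs $O(\delta^2/n)$. All three errors are $O(\delta^3)$, which proves (12).

From (11), (12) and Lemma 3 we obtain

$$|G|+|\mathcal LG|\lesssim\delta^2\quad\text{on }\mathcal T_\theta .\tag{14}$$

*1B: integration.* Take any sequences $\theta_n\to\theta$ in $\Theta$ and $h\to0$ with $N\to\infty$. By (11), (12) and Lemma 3, at $(\theta_n,t)$,

$$G=G_1h^{2q}+G_2/N+o(\rho),\qquad\mathcal LG=\dot G_1h^{2q}+\dot G_2/N+o(\rho),$$

uniformly on compact sets of points $t$ that are inner for $\theta$. The coefficients depend only on $(\theta,t)$, and

$$G_1=\tfrac12C'(r)\mathcal B^2,\qquad G_2=\tfrac12C'(r)K_2v/f .$$

All four coefficients are $\nu_\theta$-integrable. This follows from (14), (4) and Fatou's lemma, applied along bandwidths for which one term of $\rho$ dominates the other.

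Let $F$ be the set of $t$ that are neither inner nor outer for $\theta$. It is compact and has measure zero. By (14) and (4), for large $n$ its neighborhood $F^\epsilon$ contributes to $R$ and $\partial R$ at most a constant times

$$\rho\Big\{\nu_\theta(F^{2\epsilon})+\mathrm{Leb}(F^{2\epsilon})+\sup_{\theta'}\int_{F^{2\epsilon}}J_{\theta'}\Big\}.$$

The expression in braces tends to zero with $\epsilon$. Outside $F^\epsilon$, for large $n$, the density $f_{\theta_n}$ vanishes except on a fixed compact set of inner points, where it converges uniformly. Hence

$$\begin{aligned}R(\theta_n,h)&=A_1(\theta)h^{2q}+A_2(\theta)/N+o(\rho),\\ \partial R(\theta_n,h)&=\dot A_1(\theta)h^{2q}+\dot A_2(\theta)/N+o(\rho),\end{aligned}\tag{15}$$

with $\dot A_i=\int\dot G_i\,d\nu_\theta$.

Choose $h$ with $Nh^{2q}\to\infty$. Then $h^{-2q}R\to A_1$ and $h^{-2q}\partial R\to\dot A_1$ along every convergent sequence $\theta_n$. The limits are therefore continuous and the convergence is uniform. It follows that $A_1$ is $C^1$ with $\partial A_1=\dot A_1$. Choosing $Nh^{2q}\to0$ gives the same for $A_2$. Since the sequences in (15) were arbitrary, the first two expansions of the lemma hold uniformly.

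*1C: derivatives in $h$.* The Taylor polynomial $U(u_j)^T\beta$ does not depend on $h$. Applying $h\partial_h$ to $a$ or $D$ thus only applies $-u\cdot\nabla$ to $KU$ or $KUU^T$. This operation preserves the support and the parity. The proofs of Lemmas 3 and 4 then give $(h\partial_h)^ja=O_*(\sigma\delta)$ and $(h\partial_h)^jD=O_*(\sigma)$.

By (3), $(h\partial_h)^jz=O_*(\delta)$ for $j\le3$. Since $|\lambda_z|\lesssim|z|$, every term of $(h\partial_h)^3\lambda(r,z)$ is $O_*(\delta^2)$. Lemma 2 concludes the proof. ■

**STEP 2: the random remainder**

**Lemma 6** *For all $\epsilon>0$ and all integers $l,j\ge0$, uniformly on $\Theta\times\mathcal H_n$,*

$$Z=O_P\big(n^\epsilon\sqrt{\rho/n}\big),\qquad\nabla_\theta^l(h\partial_h)^j\widehat S=O_P(n^\epsilon h^{-l}),\qquad\nabla_\theta^l(h\partial_h)^j\overline S=O(h^{-l}).$$

**Proof:** *2A: deleting one observation.* Fix $(\theta,h)$ and put

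$$\Xi=\sum_i\big\{\bar\psi(Y_i,\widehat r^{\,i}(T_i))-\bar\psi(Y_i,r(T_i))\big\},$$

so that $nZ=\Xi-E\Xi$. Let $\Xi^{-j}$ be the same statistic computed without observation $j$. Then $\Xi-\Xi^{-j}$ is the $j$th summand of $\Xi$ plus

$$\sum_{i\ne j}I_i\big\{\bar\psi(Y_i,\widehat r^{\,i}(T_i))-\bar\psi(Y_i,\widehat r^{\,ij}(T_i))\big\},\qquad I_i=1\{|T_i-T_j|\le h\},\tag{16}$$

where $\widehat r^{\,ij}$ omits both observations.

Condition on $T_j$, and write $\sigma_j=\sigma(T_j)$ and $\delta_j^*=\delta_{2h}(T_j)$. By Lemma 4, the $j$th summand is $O_*(\delta_j^*)$.

Apply (10) at the point $T_i$, taking for $(a',D')$ the contribution of observation $j$. Together with Lemma 2, this shows that the $i$th term of (16) equals $\xi_i+I_i\eta_i$, where

$$\xi_i=I_i\,C'(r(T_i))\,\{Y_i-r(T_i)\}\,\omega(T_i)^Ta_j(T_i),$$

and $\eta_i=O_*(\delta_j^*/\sigma_j)$ conditionally on $(T_i,T_j)$.

Given $(T_j,Y_j)$, the $\xi_i$ are independent and centered. This uses only $E(Y_i-r(T_i)|T_i)=0$, and no index model. Their $L$th absolute moments are $O(n^{-1}\sigma_j^{1-L}(1+|Y_j|)^L)$. Rosenthal's inequality gives $\sum_i\xi_i=O_*(\sigma_j^{-1/2})=O_*(\delta_j^*)$.

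Next, $\sum_iI_i=O_*(\sigma_j)$. By the Hölder and Cauchy–Schwarz inequalities, still given $T_j$,

$$E\Big|\sum_iI_i\eta_i\Big|^L\le\Big\{E\Big(\sum_iI_i\Big)^{2L-1}\ E\sum_iI_i|\eta_i|^{2L}\Big\}^{1/2}\lesssim(\delta_j^*)^L .$$

We have shown that $|\Xi-\Xi^{-j}|=\delta_j^*\zeta_j$ with $\zeta_j=O_*(1)$.

It follows that $\max_j\zeta_j=O_*(n^\epsilon)$ for every $\epsilon>0$. The variables $(\delta_j^*)^2$ are independent and bounded, with mean $O(\rho)$, so their sum is $O_*(1+n\rho)=O_*(n\rho)$. Thus $\sum_j(\Xi-\Xi^{-j})^2=O_*(n^{1+2\epsilon}\rho)$. The same argument bounds $\sum_j(\Xi^{(j)}-\Xi^{-j})^2$. Proposition 3.2 now gives $Z=O_*(n^\epsilon\sqrt{\rho/n})$.

*2B: higher derivatives.* Let $H^i$ be the matrix $H$ used in $\widehat r^{\,i}(T_i)$, and put

$$Q_i=1+|H^i|\sum_{i'\ne i}1\{|T_{i'}-T_i|\le h\}(1+|Y_{i'}|).$$

By (8) and Rosenthal's inequality, conditionally on $T_i$, we have $Q_i=O_*(1)$.

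The fit $\widehat r^{\,i}(T_i)$ depends on $(\theta,h)$ only through the arguments $(X_{i'}-X_i)\theta/h$. Each derivative in $\theta$ thus brings a factor $O(1/h)$, and each application of $h\partial_h$ a bounded factor. Differentiating the inverse matrix repeatedly gives

$$|\nabla^l_\theta(h\partial_h)^j\widehat S|\lesssim h^{-l}\,n^{-1}\sum_i(1+|Y_i|)\,Q_i^{2(l+j)}=O_*(h^{-l}).\tag{17}$$

Taking expectations proves the claim on $\overline S$.

*2C: uniformity.* For large $n$ we have $\underline h_n\ge1/n$, and always $Q_i\le1+\sum_{i'}(1+|Y_{i'}|)$. By (17) and Assumption 2, the fields $Z/\sqrt{\rho/n}$ and $h^l\nabla_\theta^l(h\partial_h)^j\widehat S$ therefore have Lipschitz constants $O_P(n^c)$ for some $c$. It is enough to bound them on a grid of polynomial size. The moment bounds above and a union bound do so. ■

**STEP 3: the two maximizers**

*3A: localization and part a).* By parts 1 and 3 of Proposition 3, the fields $\sqrt n(\widetilde S-S)$ and $\sqrt n\nabla(\widetilde S-S)$ have Hölder norms $O_P(1)$. Since $n\rho\gtrsim n^{p/(2q+p)}$ for every $h$, Lemma 6 gives $Z=o_P(\rho)$ uniformly. By (2) and Lemma 5, $\widehat S\to S$ uniformly in probability. Hence $\widehat\theta\to\theta_\psi$ in probability.

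Put $\Phi(h)=A_1(\theta_\psi)h^{2q}+A_2(\theta_\psi)/N$. The bandwidth $\widehat h$ minimizes $(R-Z)(\widehat\theta,h)$, which equals $\Phi(h)(1+o_P(1))$ uniformly on $\mathcal H_n$. Moreover,

$$\frac{\Phi(xh_n)}{\Phi(h_n)}=\frac{px^{2q}+2qx^{-p}}{p+2q}.$$

This function has its unique minimum at $x=1$ and diverges at $0$ and $\infty$. Therefore $\widehat h/h_n\to1$ in probability.

The same argument without the random terms gives $\theta_n^*\to\theta_\psi$ and $h_n^*/h_n\to1$. Both maximizers are thus interior, with probability tending to one. The equation $\nabla S(\theta_n^*)=\nabla_\theta R(\theta_n^*,h_n^*)$ and Lemma 5 yield

$$-(W_\psi+o(1))(\theta_n^*-\theta_\psi)=n^{-2q/(2q+p)}\big\{c_\psi^{2q}\nabla A_1(\theta_\psi)+c_\psi^{-p}\nabla A_2(\theta_\psi)+o(1)\big\}.$$

This proves a).

*3B: bounds on derivatives.* Fix $0<\epsilon<1/(8q+4p)$. Restrict $\theta$ to a small ball around $\theta_\psi$ and $h$ to $|\log(h/h_n)|\le1$, so that $\rho\asymp h_n^{2q}$. We apply Proposition 4 with $\eta=h_nn^{-\epsilon}$ along each coordinate of $\theta$, and with $\eta=n^{-\epsilon}$ along $\log h$. By Lemma 6, the term $\eta^{l-1}\sup|F^{(l)}|$ is $O_P(n^{-2})$ once $l$ is large enough.

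First take $F=\widehat S-\overline S$, $F_0=\widetilde S-S$ and $F_1=Z$. Uniformly,

$$\nabla_\theta Z=O_P(n^{2\epsilon-1/2}h_n^{q-1})+o_P(n^{-1/2})=o_P(n^{-1/2}),\qquad h\partial_hZ=O_P(n^{2\epsilon-1/2}h_n^q).\tag{18}$$

Next take $F=\partial\overline S$, $F_0=\partial S$ and $F_1=-\partial R=O(\rho)$. This gives

$$\nabla_\theta^2R=o(1),\qquad h\partial_h\nabla_\theta R=O(n^\epsilon h_n^{2q}).\tag{19}$$

Finally, consider $h_n^{-2q}(R-A_1h^{2q}-A_2/N)$ as a function of $\log h$. By Lemma 5 it tends to zero uniformly and has a bounded third derivative. Its second derivative therefore tends to zero uniformly, and

$$(h\partial_h)^2R\gtrsim h_n^{2q}.\tag{20}$$

*3C: part b).* At $(\widehat\theta,\widehat h)$ the derivatives of $\widehat S$ vanish. By (18) and the Hölder bound in 3A, at that point

$$\nabla_\theta\overline S=-V_n+o_P(n^{-1/2}),\qquad h\partial_h\overline S=O_P(n^{2\epsilon-1/2}h_n^q).$$

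At $(\theta_n^*,h_n^*)$ both derivatives of $\overline S$ vanish. Put $d_1=\widehat\theta-\theta_n^*$ and $d_2=\log(\widehat h/h_n^*)$. Integrate the Hessian of $\overline S=S-R$ along the segment joining the two points, in the coordinates $(\theta,\log h)$. By (19) and (20),

$$\begin{aligned}(W_\psi+o_P(1))\,d_1&=V_n+o_P(n^{-1/2})+O_P(n^\epsilon h_n^{2q})|d_2|,\\ |d_2|&=O_P\big(n^\epsilon|d_1|+n^{2\epsilon-1/2}h_n^{-q}\big).\end{aligned}$$

Substitute the second relation into the first. Since $n^{3\epsilon}h_n^q\to0$, we get $d_1=W_\psi^{-1}V_n+o_P(n^{-1/2})$. The second relation then gives $d_2=O_P(n^{2\epsilon-p/(4q+2p)})$. As $\epsilon$ is arbitrarily small, b) follows, the normal limit coming from the central limit theorem for $V_n$.

Part c) follows from a) and b) by comparing $2q/(2q+p)$ with $1/2$. ■

#### Proof of Proposition 1

Lemma 1 gives Assumptions 1 and 2, and Assumption 3 holds with $\mathcal J=[0,1]$. Write $X=(X',X'')$ and $X\theta=X'+X''\vartheta$, where $\vartheta$ is the free block of $\theta$.

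We have $S(0)-S(\vartheta)=\frac12E\{m(X)-r_\theta(X\theta)\}^2$. This vanishes only if $|x'|^q$ is constant along every direction $(-x''\vartheta,x'')$, that is, only if $\vartheta=0$.

The derivative of $r_\theta(X\theta)$ at $0$ in a direction $\vartheta\neq0$ is $q|X'|^{q-2}X'\cdot(X''\vartheta)$ plus a function of $X'$. The first term is not almost surely zero, and it is centered given $X'$. Hence $W_\psi$ is positive definite and Assumption 4 holds.

We next check that $A_1(0)>0$. For $k=0$, the bias coefficient at $t=0$ is $pK_1>0$. For odd $k$, it is the constant $\int|u|^qK^*$. Write $K^*=KP$, where $P$ is the unique polynomial of degree at most $k$ such that $\int KPQ=Q(0)$ for all $Q$ of degree at most $k$. By uniqueness $P$ is radial, so $|u|^2P$ is a combination of $|u|^2,|u|^4,\dots,|u|^q$. If $\int|u|^qK^*$ were zero, we would get $\int|u|^2P^2K=0$, which is impossible.

The symmetry $X''\mapsto-X''$ shows that $f_\theta$, $r_\theta$ and $var(m(X)|X\theta=t)$ are even in $\vartheta$. In particular, $\nabla A_1(0)=0$. Also,

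$$v_\theta(t)=1+var(m(X)|X\theta=t)+E(X^{(1)}X^{(p+1)}|X\theta=t),$$

which equals $1$ at $\vartheta=0$. Thus $A_2(0)>0$.

Let $\vartheta_{11}=\epsilon$ be the only nonzero entry of $\vartheta$. A rotation in the plane of coordinates $1$ and $p+1$ gives, with $w$ as in Lemma 1,

$$E(X^{(1)}X^{(p+1)}|X\theta=t)=\frac\epsilon{1+\epsilon^2}\Big(\frac{t_1^2}{1+\epsilon^2}-\frac{w(t)}{d-p+2}\Big).$$

Over the unit ball of $\mathbb R^p$, the averages of $t_1^2$ and $1-|t|^2$ are $1/(p+2)$ and $2/(p+2)$. Only the odd part of $A_2$ contributes to its derivative at $0$, so

$$\frac{\partial\log A_2}{\partial\vartheta_{11}}(0)=\frac{d-p}{(p+2)(d-p+2)}\ne0 .$$

Therefore $\Delta_\psi\ne0$. ■

#### Proof of Proposition 2

Assumption 1.1 holds. Redefine $b=h$ within distance $h$ of an endpoint and $b=h^2$ elsewhere, and put $\rho=h^3+1/N$. The first claim of Lemma 2 and the bound $\int\delta^2d\nu\lesssim\rho$ are immediate. Parts 1 and 2 of Lemma 3 also hold, since $f$ is Lipschitz on its support. Lemma 4, the relations (11) and (14), and Lemma 6 use nothing else about the design, so they remain valid.

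Here $\sup_t\delta\to0$, and (11) gives

$$R=\tfrac12\int C'(r)\,\omega^2(\bar a^2+\bar V)\,d\nu+o(\rho).$$

We have $\omega\asymp1/N$. For $\theta$ near $\theta_\psi$, the term in $\bar V$ is of exact order $1/N$, because $A_2(\theta_\psi)>0$. Furthermore,

$$\bar a=Nh\Big\{r'(t)f(t)\int uK(u)1\{t+hu\in\mathcal T_\theta\}\,du+O(h)\Big\}.$$

The endpoints move continuously with $\theta$. Thus $|\omega\bar a|\gtrsim h$ within $h/2$ of the endpoint at which $r'\ne0$. It follows that $R\asymp\rho$ near $\theta_\psi$.

As in Step 3A, $\widehat\theta$ is consistent and $Z=o_P(\rho)$. Comparing $\widehat h$ with $n^{-1/4}$ gives $\rho(\widehat h)=O_P(n^{-3/4})$, which is the first claim.

For $h\asymp n^{-1/4}$, (14) gives $\nabla_\theta R=O(n^{-3/4})$. Since $\sqrt\rho/h\asymp n^{-1/8}$, the argument for (18) gives $\nabla_\theta Z=o_P(n^{-1/2})$. Hence $\nabla\widetilde S(\widehat\theta)=o_P(n^{-1/2})$, and so $\widehat\theta-\theta_\psi=W_\psi^{-1}V_n+o_P(n^{-1/2})$. ■

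#### Proof of Corollary 1

By Theorem 1, $\widehat\theta-\theta_\psi=o_P(h_n^q)$, and $nh_n^{p+2q}$ is constant. We may therefore replace $r_{\theta_\psi}(t)$ by $r_{\widehat\theta}(x\widehat\theta)$ and use (3).

Write $\theta=\theta_\psi+h_nw$ and $h=ch_n$, with $|w|\le1$ and $c\in[1/2,2]$, and evaluate $a$ and $D$ at $x\theta$. The derivatives of $\beta$ and $u_j$ with respect to $(w,c)$ are bounded on $|u_j|\le1$. By parts 1 and 3 of Proposition 3, the fields $N^{-1/2}(a-\bar a)$ and $N^{-1/2}(D-\bar D)$ have Hölder norms $O_P(1)$.

The estimated value of $(w,c)$ tends to $(0,1)$ in probability. By Lemma 3, the statistic in the corollary thus equals

$$f_{\theta_\psi}(t)^{-1}e^T\Gamma^{-1}N^{-1/2}(a-\bar a)+o_P(1),$$

with the leading term evaluated at $(\theta_\psi,h_n)$. Lyapunov's theorem and the limit of $\bar V/N$ give the result. ■

## REFERENCES

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.*, **33**, 514–560.

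Conn, D. and Li, G. (2017). An oracle property of the Nadaraya–Watson kernel estimator for high dimensional nonparametric regression. arXiv:1711.09200.

Delecroix, M., Hristache, M. and Patilea, V. [DHP]. Optimal smoothing in semiparametric index approximation of regression functions. Manuscript.

Delecroix, M., Hristache, M. and Patilea, V. (2006). On semiparametric M-estimation in single-index regression. *J. Statist. Plann. Inference*, **136**, 730–769.

Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.*, **21**, 196–216.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

Hall, P. (1989). On projection pursuit regression. *Ann. Statist.*, **17**, 573–588.

Härdle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. *Ann. Statist.*, **21**, 157–178.

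Härdle, W., Hall, P. and Marron, J.S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.*, **83**, 86–95.

Härdle, W., Xia, Y. and Linton, O. (2009). Optimal smoothing for a computationally and statistically efficient single index estimator. Technical report, STICERD, London.

Hristache, M., Juditsky, A., Polzehl, J. and Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. *Ann. Statist.*, **29**, 1537–1566.

Huang, M.-Y. and Chiang, C.-T. (2017). An effective semiparametric estimation approach for the sufficient dimension reduction model. *J. Amer. Statist. Assoc.*, **112**, 1296–1310.

Ichimura, H. and Lee, S. (2010). Characterization of the asymptotic distribution of semiparametric M-estimators. *J. Econometrics*, **159**, 252–266.

Quenouille, M.H. (1949). Approximate tests of correlation in time-series. *J. Roy. Statist. Soc. Ser. B*, **11**, 68–84.

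Rice, J. (1984). Boundary modification for kernel regression. *Comm. Statist. Theory Methods*, **13**, 893–900.

Rosenthal, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, **8**, 273–303.

Ruppert, D. and Wand, M.P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.*, **22**, 1346–1370.

Whitney, H. (1943). Differentiable even functions. *Duke Math. J.*, **10**, 159–160.

Xia, Y. (2007). A constructive approach to the estimation of dimension reduction directions. *Ann. Statist.*, **35**, 2654–2690.

Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.
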